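\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal{G}_\gamma}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\T}{\mathrm{T}}

\title{Single-Loop Constrained Bilevel Optimization:\\ A Short Convergence Proof without Sensitivity Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized gap functions make first-order methods available for bilevel problems with coupled lower-level constraints. Yao, Yin, Zeng and Zhang used them to design the single-loop algorithm BiC-GAFFA and proved a non-asymptotic rate for it. Their proof needs Lipschitz estimates for the inner solution and for the gradient of the gap function, followed by a recursion for the tracking error. We give a self-contained proof that uses none of these. The idea is to freeze the inner solution at the \emph{new} outer iterate. The only error in the outer step is then a quantity that the next inner step pays for. We recover the whole theorem, for the whole range of inner step sizes, with explicit constants and any nondecreasing penalty sequence. The same proof covers the variant for minimax lower-level problems.
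\end{abstract}

\section{Introduction}

In bilevel optimization (BiO), an upper-level (UL) objective is minimized over the solutions of a lower-level (LL) problem. Hyperparameter selection and meta-learning are standard examples. When the LL problem has constraints that involve both variables, the model is
\begin{equation}\label{eq:bio}
\min_{x\in X,\,y\in Y}F(x,y)\quad\text{s.t.}\quad
y\in\operatorname*{argmin}_{y'\in Y}\{f(x,y')\mid g(x,y')\le0\},
\end{equation}
with convex sets $X\subset\mathbb R^n$, $Y\subset\mathbb R^m$ and a constraint map $g$ with values in $\mathbb R^p$.

Yao, Yin, Zeng and Zhang \cite{yao} penalize a regularized gap function of the LL problem. Evaluating this function requires the solution $\theta^*$ of an inner problem, which their algorithm BiC-GAFFA follows by one projected gradient step per iteration. Their main result \cite[Theorem 4.5]{yao} says that, with penalties of order $k^\rho$ and $0\le\rho<1/2$, the best stationarity residual in $K$ iterations is $O(K^{\rho-1/2})$.

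The proof in \cite{yao} runs through five lemmas. They show that $\theta^*$ is Lipschitz, that the gap function has a Lipschitz gradient, that the inner step contracts, that the outer step descends up to an error, and that the contraction outweighs the drift of $\theta^*$. This is also the usual route for nonconvex--strongly concave minimax problems \cite{lin,bot}. A second route measures the inner error in function values, but still uses the smoothness of the max-function \cite{yang20,yang22}. A third avoids $\theta^*$, but asks for much smaller inner steps \cite{xu}. So we ask: \emph{can the full theorem be proved without estimating how far the inner solution moves?}

It can. Our contributions are listed below, and Appendix~\ref{app:related} records what we borrow from earlier work.
\begin{itemize}
\item \textbf{A proof with one estimate per step.} We use one inequality for the inner step and one application of the descent lemma for the outer step. Neither compares $\theta^*$, or the gradient of the gap function, at two different points. No recursion for the tracking error is needed, and no result of \cite{yao} is used.
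\item \textbf{The full theorem, with explicit bounds.} Theorem~\ref{thm:main} contains Theorems 4.4 and 4.5 of \cite{yao}. Its proof also applies to their algorithm for minimax LL problems, whose analysis is left open there.
\end{itemize}

\section{Regularized gap function and its minimax form}\label{sec:gap}

Throughout, as in \cite[Theorem 4.5]{yao}, the sets $X$ and $Y$ are nonempty, convex and compact. Fix $r\ge0$ and $\gamma_1,\gamma_2>0$, and write
\[
Z:=[0,r]^p,\qquad W:=X\times Y\times Z,\qquad w:=(x,y,z),\qquad \mu:=1/\gamma_1 .
\]
We regard $F$ as a function of $w$. With $\Lag(x,y,z):=f(x,y)+z^\T g(x,y)$, the gap function of \cite{yao} is
\begin{equation}\label{eq:gap}
\G(w):=\max_{\theta\in Y,\,\lambda\in\mathbb R^p_+}\Big\{\Lag(x,y,\lambda)-\frac{\|\lambda-z\|^2}{2\gamma_2}-\Lag(x,\theta,z)-\frac{\|\theta-y\|^2}{2\gamma_1}\Big\}.
\end{equation}
Completing the square shows that the best $\lambda$ is the positive part $\lambda(w):=[z+\gamma_2g(x,y)]_+$, and that $\G(w)=\max_{\theta\in Y}H(w,\theta)$, where
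\begin{equation}\label{eq:H}
H(w,\theta):=f(x,y)+\frac{\|\lambda(w)\|^2-\|z\|^2}{2\gamma_2}-\Lag(x,\theta,z)-\frac{\|\theta-y\|^2}{2\gamma_1}.
\end{equation}
We will work with the explicit function $H$. Since $\frac12\|[u]_+\|^2$ has gradient $[u]_+$, the function $H$ is $C^1$ when $f$ and $g$ are, and
\begin{equation}\label{eq:gradH}
\nabla_wH=\begin{pmatrix}
\nabla_x\Lag(x,y,\lambda)-\nabla_x\Lag(x,\theta,z)\\
\nabla_y\Lag(x,y,\lambda)-(y-\theta)/\gamma_1\\
(\lambda-z)/\gamma_2-g(x,\theta)
\end{pmatrix}_{\lambda=\lambda(w)},\qquad
\nabla_\theta H=-\nabla_y\Lag(x,\theta,z)-\frac{\theta-y}{\gamma_1}.
\end{equation}

The next lemma is all we need to know about $\G$. Its gradient formula is Danskin's \cite{danskin}, and a proof is included in Appendix~\ref{app:gap}.

\begin{lemma}\label{lem:gap}
Let $f$ and $g$ be $C^1$ near $X\times Y$, and convex in $y\in Y$ for each $x\in X$. For every $w\in W$, the function $H(w,\cdot)$ is $\mu$-strongly concave on $Y$ and has a unique maximizer $\theta^*(w)$ there. Moreover,
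\[
\G(w)\ge0\qquad\text{and}\qquad\nabla\G(w)=\nabla_wH(w,\theta^*(w)).
\]
\end{lemma}

\section{The gap function-based algorithm as descent--ascent}

BiC-GAFFA seeks stationary points of $\psi_{c_k}:=F+c_k\G$ on $W$, where $c_k>0$ are penalty parameters. Its progress is measured by
\[
R_k(w):=\operatorname{dist}\big(0,\nabla\psi_{c_k}(w)+\mathcal N_W(w)\big),
\]
where $\mathcal N_W$ is the normal cone. Put $\underline F:=\min_WF$ and
\[
H_k(w,\theta):=\frac{F(w)-\underline F}{c_k}+H(w,\theta).
\]
From $(w^0,\theta^0)\in W\times Y$, with step sizes $\eta_k,\alpha_k>0$, the algorithm iterates
\begin{equation}\label{eq:alg}
\begin{aligned}
\theta^{k+1}&=\Proj_Y\big(\theta^k+\eta_k\nabla_\theta H(w^k,\theta^k)\big),\\
w^{k+1}&=\Proj_W\big(w^k-\alpha_kd^k\big),\qquad d^k:=\nabla_wH_k(w^k,\theta^{k+1}).
\end{aligned}
\end{equation}
By \eqref{eq:gradH}, this is exactly \cite[Algorithm 1]{yao}. In the notation used there, $\lambda^{k+1}=\lambda(w^k)$, $d_\theta^k=-\nabla_\theta H(w^k,\theta^k)$ and $(d_x^k,d_y^k,d_z^k)=d^k$.

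\section{Non-asymptotic convergence analysis}\label{sec:analysis}

This section states the hypotheses and the results. Appendix~\ref{app:main} contains the proofs.

\subsection{General assumptions}

We keep the hypotheses of \cite{yao}. A function is \emph{$\Lambda$-smooth} if its gradient is $\Lambda$-Lipschitz.

\begin{assumption}[UL objective]\label{as:F}
$F$ is $L_F$-smooth on $X\times Y$.
\end{assumption}

\begin{assumption}[LL objective]\label{as:f}
$f$ is $C^1$ near $X\times Y$. On $X\times Y$ it is $L_f$-smooth and convex in $y$.
\end{assumption}

\begin{assumption}[LL constraints]\label{as:g}
$g$ is $C^1$ near $X\times Y$. On $X\times Y$ its components are convex in $y$, and $g$, $\nabla_xg$, $\nabla_yg$ are Lipschitz with constants $L_g$, $L_{g_1}$, $L_{g_2}$.
\end{assumption}

Jacobians are measured in the norm $\|A\|:=\max_{\|z\|_\infty\le1}\|z^\T A\|$. Thus $z^\T\nabla_yg$ is $rL_{g_2}$-Lipschitz for $z\in Z$, which is how $L_{g_2}$ is used in \cite{yao}; see Remark~\ref{rem:norm}.

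Let $0<c_0\le c_1\le\cdots$. Two facts can be read off from \eqref{eq:gradH}. First, for $w\in W$,
\begin{equation}\label{eq:ell}
H(w,\cdot)\text{ is $\ell$-smooth on }Y,\qquad \ell:=L_f+rL_{g_2}+1/\gamma_1\ge\mu .
\end{equation}
Second, $\nabla_wH$ is a sum of products of bounded Lipschitz maps on the compact set $W\times Y$, so it has a Lipschitz constant $L_H>0$. With $L:=L_H+L_F/c_0$, we get for all $k$
\begin{equation}\label{eq:L}
\|\nabla_wH_k(w,\theta)-\nabla_wH_k(w',\theta')\|\le L\big(\|w-w'\|+\|\theta-\theta'\|\big)\quad\text{on }W\times Y.
\end{equation}

\subsection{Convergence results}

Our merit function is of the function-value type used in \cite{yang20,yang22}. We evaluate it between the two steps of \eqref{eq:alg}:
\begin{equation}\label{eq:V}
V_k:=2H_k(w^k,\theta^*(w^k))-H_k(w^k,\theta^{k+1})
=\frac{F(w^k)-\underline F}{c_k}+2\G(w^k)-H(w^k,\theta^{k+1}).
\end{equation}
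It is nonnegative because $\G\ge0$ and $\G\ge H$. Given a lower bound $\underline\eta>0$ for the inner step sizes, set
\[
e_k:=\|\theta^k-\theta^*(w^k)\|,\qquad
\sigma:=\frac{\underline\eta\,\mu^2}{4},\qquad
c_\alpha:=\frac1{3L+2L^2/\sigma}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:F}--\ref{as:g} hold. Suppose that $(c_k)$ is positive and nondecreasing, $0<\underline\eta\le\eta_k\le1/\ell$ and $0<\alpha_k\le c_\alpha$. Then the iterates \eqref{eq:alg} satisfy
\begin{equation}\label{eq:sums}
\sum_{k\ge0}\frac{\alpha_k}{c_k^2}R_k(w^{k+1})^2\le8V_0,\qquad
\sum_{k\ge1}e_k^2\le\frac{V_0}\sigma .
\end{equation}
In particular, let $\alpha_k\ge\underline\alpha>0$ and $c_k=c(k+1)^\rho$, where $c>0$ and $\rho\in[0,1/2)$. Then for all $K\ge1$,
\begin{equation}\label{eq:rates}
\min_{0\le k\le K}R_k(w^{k+1})\le\frac{c\sqrt{8V_0/\underline\alpha}}{(K+1)^{(1-2\rho)/2}},\qquad
\min_{0\le k\le K}e_k\le\sqrt{\frac{V_0}{\sigma K}} .
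\end{equation}
If also $\psi_{c_k}(w^k)\le M$ for all $k$, then
\begin{equation}\label{eq:feas}
0\le\G(w^K)\le\frac{M-\underline F}{c(K+1)^\rho}.
\end{equation}
\end{theorem}

The bounds \eqref{eq:rates} and \eqref{eq:feas} give \cite[Theorem 4.5]{yao}, including the rate for $e_k$ that is added in the appendix of that paper. The case $\rho=0$ gives \cite[Theorem 4.4]{yao}.

\begin{remark}\label{rem:norm}
No norm for Jacobians is named in \cite{yao}, and we chose the one that matches its estimates. In the spectral norm, the Lipschitz constant of $z^\T\nabla_yg$ can reach $\sqrt p\,rL_{g_2}$. The next proposition, which is not needed for Theorem~\ref{thm:main}, settles that reading for every $p$.
\end{remark}

\begin{proposition}\label{prop:norm}
Take $L_{g_2}$ in the spectral norm, and keep $\ell:=L_f+rL_{g_2}+1/\gamma_1$. For $p\le4$, Theorem~\ref{thm:main} holds with $\sigma$ replaced throughout by $\sigma\mu/(2\ell)$. For each $p\ge5$, there is an instance with constant $c_k$ and constant $\eta_k<1/\ell$ in which $\inf_kR_k(w^{k+1})>0$ for every choice of $(\alpha_k)$.
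\end{proposition}

\section{Extension to minimax lower-level problems}\label{sec:ext}

Section 5 of \cite{yao} minimizes $F(x,y,z)$ subject to $(y,z)$ being a saddle point of $f(x,\cdot,\cdot)$ on $Y\times Z$. The gap function is now the maximum over $(\theta,\lambda)\in Y\times Z$ of
\begin{equation}\label{eq:saddle}
H\big(w,(\theta,\lambda)\big):=f(x,y,\lambda)-\frac{\|\lambda-z\|^2}{2\gamma_2}-f(x,\theta,z)-\frac{\|\theta-y\|^2}{2\gamma_1}.
\end{equation}
Algorithm 2 of \cite{yao} is \eqref{eq:alg} for this $H$, with inner variable $(\theta,\lambda)\in Y\times Z$. (We read the misprinted $\nabla_yF$ in its $z$-direction as $\nabla_zF$.)

\begin{corollary}\label{cor:saddle}
Let $X,Y,Z$ be nonempty compact convex sets, and let $F$ be $L_F$-smooth on $W$. Let $f$ be $C^1$ near $W$ and, on $W$, be $L_f$-smooth, convex in $y$ and concave in $z$. Then Theorem~\ref{thm:main} holds for this algorithm and gap function, with $\mu:=1/\max\{\gamma_1,\gamma_2\}$ and $\ell:=L_f+1/\min\{\gamma_1,\gamma_2\}$.
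\end{corollary}

\section{Discussion and conclusion}

The proof is short because a single distance, $e_{k+1}$, plays three roles. It bounds the gradient error in outer step $k$, its square is gained in inner step $k+1$, and it enters the residual at $w^{k+1}$. There is therefore no need to relate $e_{k+1}$ to $e_k$, or $\theta^*(w^{k+1})$ to $\theta^*(w^k)$.

\textbf{Limitations.} As in \cite{yao}, gradients are exact and stationarity refers to the penalized problems. The feasibility bound \eqref{eq:feas} keeps the original hypothesis that the penalized values are bounded above.

\begin{thebibliography}{99}

\bibitem{bot} R.~I. Bo\c{t} and A. B\"ohm. Alternating proximal-gradient steps for (stochastic) nonconvex-concave minimax problems. \emph{SIAM J. Optim.}, 2023. Numbering follows arXiv:2007.13605.

\bibitem{chen} Z. Chen, Y. Zhou, T. Xu and Y. Liang. Proximal gradient descent-ascent: Variable convergence under K{\L} geometry. In \emph{ICLR}, 2021.

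\bibitem{cohen} E. Cohen and M. Teboulle. Alternating and parallel proximal gradient methods for nonsmooth, nonconvex minimax: A unified convergence analysis. \emph{Math. Oper. Res.}, 2025.

\bibitem{danskin} J.~M. Danskin. \emph{The Theory of Max-Min and its Application to Weapons Allocation Problems}. Springer, 1967.

\bibitem{kal} F. Kalogiannis, E.-V. Vlatakis-Gkaragkounis, I. Gemp and G. Piliouras. Solving zero-sum convex Markov games. arXiv:2506.16120, 2025.

\bibitem{karimi} H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition. In \emph{ECML PKDD}, 2016.

\bibitem{lee} H. Lee, J. Kwon and D. Kwon. Continuous-time analysis for minimax and bilevel problems. arXiv:2605.20898, 2026.

\bibitem{lin} T. Lin, C. Jin and M.~I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. In \emph{ICML}, 2020.

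\bibitem{lu} Z. Lu and S. Mei. First-order penalty methods for bilevel optimization. \emph{SIAM J. Optim.}, 2024.

\bibitem{nesterov} Yu. Nesterov. Gradient methods for minimizing composite functions. \emph{Math. Program.}, 140:125--161, 2013.

\bibitem{tapia} G. Tapia-Riera, C. Castera and N. Papadakis. On the convergence of proximal algorithms for weakly-convex min-max optimization. arXiv:2603.28484, 2026.

\bibitem{wang} X. Wang, R. Pan, R. Pi and J. Zhang. Effective bilevel optimization via minimax reformulation. arXiv:2305.13153, 2023.

\bibitem{xu} Z. Xu, H. Zhang, Y. Xu and G. Lan. A unified single-loop alternating gradient projection algorithm for nonconvex-concave and convex-nonconcave minimax problems. \emph{Math. Program.}, 2023. Numbering follows arXiv:2006.02032.

\bibitem{yang20} J. Yang, N. Kiyavash and N. He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. In \emph{NeurIPS}, 2020.

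\bibitem{yang22} J. Yang, A. Orvieto, A. Lucchi and N. He. Faster single-loop algorithms for minimax optimization without strong concavity. In \emph{AISTATS}, 2022.

\bibitem{yao} W. Yao, H. Yin, S. Zeng and J. Zhang. Overcoming lower-level constraints in bilevel optimization: A novel approach with regularized gap functions. arXiv:2406.01992, version of June 2024.

\end{thebibliography}

\appendix
\section{Appendix}

Section~\ref{app:related} discusses earlier work. Sections~\ref{app:gap}, \ref{app:main} and \ref{app:ext} prove the results of Sections~\ref{sec:gap}, \ref{sec:analysis} and \ref{sec:ext}, in that order.

\subsection{Additional related work}\label{app:related}

\textbf{Descent--ascent analyses.} Reading a penalized bilevel problem as a minimax problem is a known device \cite{lu,wang}. For nonconvex--strongly concave problems, the analyses in \cite{lin,bot,chen} track the distance to a Lipschitz inner solution, as \cite{yao} does. Cohen and Teboulle \cite{cohen} treat alternating and parallel proximal schemes together. Tapia-Riera, Castera and Papadakis \cite{tapia} recently gave a simplified proof for alternating gradient descent and regularized ascent, aimed at minimizing a fixed differentiable max-function. In \eqref{eq:alg}, the descent step is projected and the objective changes with $k$. Xu, Zhang, Xu and Lan \cite[Theorem 3.1]{xu} use differences of successive iterates in place of $\theta^*$. They assume a constant inner step of at most $\mu/(4\ell^2)$, whereas the theorem of \cite{yao} allows varying steps up to $1/\ell$.

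\textbf{Function-value merit functions.} The closest precedent for our argument is the work of Yang, Kiyavash and He \cite{yang20} and of Yang, Orvieto, Lucchi and He \cite{yang22}. They add a multiple of the inner optimality gap to the max-function, and \eqref{eq:V} is of this form. A projected version appears in \cite{kal} and a continuous-time version in \cite{lee}. The proofs in \cite{yang20,yang22} rely on a separate lemma that the max-function is smooth. They then combine a descent estimate for it with estimates for the inner gap under each of the two steps. We replace the smoothness lemma and both outer-step estimates by the single inequality \eqref{eq:P}.

\textbf{Other borrowed ideas.} Testing a gradient step against a point on the segment to the optimizer, as in Lemma~\ref{lem:ascent}, is a standard argument \cite{nesterov}; compare the proximal Polyak--{\L}ojasiewicz inequality of \cite{karimi}. Bounding the increment of a maximum by freezing the later maximizer is half of Danskin's argument. It is also used for merely concave inner problems, for example in \cite[Lemma 3.5]{bot}. What we add is to apply the descent lemma to the whole frozen merit function and to charge the resulting error to the following inner step.

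\subsection{Proofs in Section~\ref{sec:gap}}\label{app:gap}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Since $z\ge0$, the function $\Lag(x,\cdot,z)$ is convex on $Y$. So $H(w,\cdot)$ is $\mu$-strongly concave, and it has a unique maximizer $\theta^*=\theta^*(w)$ on $Y$. Taking $(\theta,\lambda)=(y,z)$ in \eqref{eq:gap} gives $\G(w)\ge0$.

By compactness, $H$ is $C^1$ near $U\times Y$ for some open ball $U$ about $w$. For $w'\in U$, let $\theta'$ be any maximizer of $H(w',\cdot)$ on $Y$. Then
\[
H(w',\theta^*)-H(w,\theta^*)\le\G(w')-\G(w)\le H(w',\theta')-H(w,\theta').
\]
As $w'\to w$, every cluster point of $\theta'$ maximizes $H(w,\cdot)$, so $\theta'\to\theta^*$. By the mean value theorem, both bounds equal $\langle\nabla_wH(w,\theta^*),w'-w\rangle+o(\|w'-w\|)$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:analysis}}\label{app:main}

We use two elementary facts about a closed convex set $C$. The first is $u-\Proj_C(u)\in\mathcal N_C(\Proj_C(u))$. The second is the descent lemma: if $h$ is $\Lambda$-smooth on $C$, then
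\[
|h(u')-h(u)-\langle\nabla h(u),u'-u\rangle|\le\tfrac\Lambda2\|u'-u\|^2\qquad(u,u'\in C).
\]
The two lemmas below assume the hypotheses of Theorem~\ref{thm:main}. Write $a_k:=\|w^{k+1}-w^k\|$. The first fact, applied to the outer step, gives
\begin{equation}\label{eq:normal}
\frac{w^k-w^{k+1}}{\alpha_k}-d^k\in\mathcal N_W(w^{k+1}),
\qquad\text{and hence}\qquad
\langle d^k,w^{k+1}-w^k\rangle\le-\frac{a_k^2}{\alpha_k}.
\end{equation}

\subsubsection{An auxiliary lemma}

\begin{lemma}\label{lem:ascent}
For all $k\ge0$, we have $H(w^k,\theta^{k+1})-H(w^k,\theta^k)\ge2\sigma e_k^2$.
\end{lemma}

\begin{proof}
Let $v:=\nabla_\theta H(w^k,\theta^k)$ and $\theta^*:=\theta^*(w^k)$. Strong concavity and the optimality of $\theta^*$ give
\[
\langle v,\theta^*-\theta^k\rangle\ge\langle\nabla_\theta H(w^k,\theta^*),\theta^*-\theta^k\rangle+\mu e_k^2\ge\mu e_k^2 .
\]
By the definition of a projection, $\theta^{k+1}$ maximizes $q(u):=\langle v,u-\theta^k\rangle-\|u-\theta^k\|^2/(2\eta_k)$ over $Y$. The point $\bar u:=\theta^k+\eta_k\mu(\theta^*-\theta^k)$ lies in $Y$, since $\eta_k\mu\le1$. By \eqref{eq:ell} and $\eta_k\le1/\ell$,
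\[
H(w^k,\theta^{k+1})-H(w^k,\theta^k)\ge q(\theta^{k+1})\ge q(\bar u)\ge\tfrac12\eta_k\mu^2e_k^2\ge2\sigma e_k^2. \qedhere
\]
\end{proof}

\subsubsection{Sufficient descent of $V_k$}

\begin{lemma}\label{lem:descent}
For all $k\ge0$, we have $\displaystyle\frac{a_k^2}{2\alpha_k}+\sigma e_{k+1}^2\le V_k-V_{k+1}$.
\end{lemma}

\begin{proof}
Freeze the inner solution at the new iterate, and consider the function of $w$
\[
P(w):=2H_k\big(w,\theta^*(w^{k+1})\big)-H_k(w,\theta^{k+1}).
\]
Comparison with \eqref{eq:V} shows that
\[
P(w^k)\le V_k\qquad\text{and}\qquad P(w^{k+1})\ge V_{k+1}+2\sigma e_{k+1}^2 .
\]
The first inequality holds because $\theta^*(w^k)$ maximizes $H_k(w^k,\cdot)$. The second follows from Lemma~\ref{lem:ascent} at index $k+1$, together with $c_k\le c_{k+1}$ and $F\ge\underline F$.

By \eqref{eq:L}, $P$ is $3L$-smooth on $W$ and $\|\nabla P(w^k)-d^k\|\le2Le_{k+1}$. The descent lemma and \eqref{eq:normal} therefore give
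\begin{equation}\label{eq:P}
V_{k+1}-V_k+2\sigma e_{k+1}^2\le P(w^{k+1})-P(w^k)\le-\frac{a_k^2}{\alpha_k}+2La_ke_{k+1}+\frac{3L}2a_k^2 .
\end{equation}
To finish, use $2La_ke_{k+1}\le\sigma e_{k+1}^2+L^2a_k^2/\sigma$ and $3L/2+L^2/\sigma=1/(2c_\alpha)\le1/(2\alpha_k)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Lemma~\ref{lem:gap} gives $\nabla\psi_{c_k}(w^{k+1})=c_k\nabla_wH_k(w^{k+1},\theta^*(w^{k+1}))$. Using the normal vector in \eqref{eq:normal}, and then \eqref{eq:L}, we obtain
\[
\frac{R_k(w^{k+1})}{c_k}\le\big\|\nabla_wH_k(w^{k+1},\theta^*(w^{k+1}))-d^k\big\|+\frac{a_k}{\alpha_k}
\le\Big(L+\frac1{\alpha_k}\Big)a_k+Le_{k+1}.
\]
The condition $\alpha_k\le c_\alpha$ implies $L\le1/(3\alpha_k)$ and $2\alpha_kL^2\le\sigma$. Squaring and applying Lemma~\ref{lem:descent} yields
\[
\frac{\alpha_k}{c_k^2}R_k(w^{k+1})^2\le\frac{32}{9}\,\frac{a_k^2}{\alpha_k}+\sigma e_{k+1}^2\le8(V_k-V_{k+1}).
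\]
Since $V_k\ge0$, summing this inequality and that of Lemma~\ref{lem:descent} proves \eqref{eq:sums}. For $k\le K$ we have $\alpha_k/c_k^2\ge\underline\alpha/c_K^2$, so bounding a minimum by an average proves \eqref{eq:rates}. Finally, \eqref{eq:feas} follows from $0\le c_K\G(w^K)=\psi_{c_K}(w^K)-F(w^K)\le M-\underline F$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:norm}}

\begin{proof}
Let $p\le4$. Then $\|z\|\le2r$ on $Z$, so $H(w,\cdot)$ is $(2\ell-\mu)$-smooth. Smoothness in $\theta$ was used only in Lemma~\ref{lem:ascent}. In the notation of its proof, put $s:=\langle v,\theta^{k+1}-\theta^k\rangle$. Clearly $s\ge q(\theta^{k+1})$, and $s\ge\|\theta^{k+1}-\theta^k\|^2/\eta_k$ as in \eqref{eq:normal}. Hence
\[
H(w^k,\theta^{k+1})-H(w^k,\theta^k)\ge\Big(1-\frac{\eta_k(2\ell-\mu)}2\Big)s\ge\frac\mu{2\ell}\,q(\theta^{k+1})\ge\frac{\mu}{2\ell}\cdot2\sigma e_k^2 .
\]
The rest of the proof is unchanged.

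Let $p\ge5$ and $\varepsilon:=1/20$. Take $X=[0,1]$, $Y=[-1,1]$, $r=\gamma_2=c_k=1$, $\gamma_1=1/\varepsilon$ and
\[
F=\varepsilon x(1-y^2),\qquad f=\varepsilon xy^2,\qquad g_1=\dots=g_p=y^2/2 .
\]
The assumptions hold with $L_f=4\varepsilon$ and spectral constant $L_{g_2}=\sqrt p$. Thus $\ell=\sqrt p+1/4<p/2$, and $\eta_k:=2/p$ is admissible. Start from $x^0=1/2$, $z^0=(1,\dots,1)$, $\theta^0=1$ and any $y^0\in Y$.

We claim that $x^k=x^0$, $z^k=z^0$ and $\theta^k=(-1)^k$ for all $k$. If this holds at $k$, then
\[
-\theta^k\,\nabla_\theta H(w^k,\theta^k)=p+\varepsilon+\varepsilon(1-\theta^ky^k)\ge p,
\]
so $\theta^{k+1}=-\theta^k$. By \eqref{eq:gradH}, the $x$-component of $d^k$ is $\varepsilon(1-(\theta^{k+1})^2)=0$, and each $z$-component is $((y^k)^2-1)/2\le0$. So $x$ and $z$ do not move, and the claim follows.

Now $\theta^*(w^k)=\varepsilon y^k/(p+2\varepsilon)$, so $\partial_x\psi_1(w^k)=\varepsilon(1-\theta^*(w^k)^2)\ge\varepsilon/2$ for all $k$. As $1/2$ is interior to $X$, every residual is at least $\varepsilon/2$.
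\end{proof}

\subsection{Proofs in Section~\ref{sec:ext}}\label{app:ext}

\begin{proof}[Proof of Corollary~\ref{cor:saddle}]
The function \eqref{eq:saddle} is $C^1$ near $W\times(Y\times Z)$ and has a Lipschitz gradient on that set, which gives \eqref{eq:L}. For fixed $w$, it is the sum of a function of $\theta$ and a function of $\lambda$, each $\mu$-strongly concave and $\ell$-smooth. This gives \eqref{eq:ell} on $Y\times Z$ with the new $\ell$. It vanishes at $(\theta,\lambda)=(y,z)$, so its maximum is nonnegative, and the gradient formula follows as in Appendix~\ref{app:gap}. These are the only properties of $H$ used in the proof of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
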